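# A Kalman Rank Condition for the Flatness and Null Controllability of Linear Systems with a Sinusoidally Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear retarded systems with constant matrices and one time-varying delay, such as $\dot x(t)=A_0x(t)+A_1x(t-\tau(t))+Bu(t)$. The delay is any nonconstant finite sum of sinusoids with $\inf\tau>0$ and $\sup\dot\tau<1$, subject to an explicit non-resonance condition on the eigenvalues of $A_0$. We prove that $\pi$-flatness, exact null controllability in function space, and a Bézout identity involving finitely many derivatives, delays and predictions are all equivalent to one rank condition: the words in the state matrices, applied to the input matrices, span the state space. With at least two inputs, this condition is also equivalent to $\delta$-flatness. Without any assumption on $A_0$, it implies null controllability for an open dense set of smooth periodic delays. The algebraic statements have a counterpart for neutral systems. Examples show that the hypotheses cannot be dropped.

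## 1. Introduction

The trajectories of a flat system are parameterized by an output which can be chosen freely. For delay systems, the parameterization usually requires the inverse of a polynomial $\pi$ in the delay operator $\delta$, and one speaks of $\pi$-flatness [1]. If $\pi$ is a power of $\delta$, its inverse is a prediction, and motion planning can be completed in finite time. Otherwise $\pi^{-1}$ is an infinite series, and a $\pi$-flat system may be impossible to bring to rest.

For constant coefficients and a constant delay $\tau$, these distinctions are well understood. Let $R(s,z)$ be the system matrix. Then $\delta$-flatness requires full rank whenever $z\ne0$. Finite-time steering requires full rank on the curve $z=e^{-s\tau}$ [2, 3, 4]. Finally, $\pi$-flatness requires full rank for all but finitely many $z$.

Cazaurang, Lévine and Morio [5] studied $\pi$-flatness for meromorphic time-varying coefficients, and Antritter, Cazaurang, Lévine and Middeke [6] characterized it by the hyper-regularity of the full system matrix. An important source of such coefficients is a variable delay, which a change of time turns into a constant one (see [7]). Sinusoidal delays are even introduced on purpose, for instance to suppress chatter in machining [8]. Ore algebra methods apply to variable delays [9], and test a given system by a symbolic computation. They do not describe in advance which systems pass the test. We know of no earlier necessary and sufficient rank condition for function-space null controllability under a sinusoidal delay.

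This paper gives such a condition. It involves neither the mean value nor the amplitude of the delay, and it is the rank condition known from switched systems [10]. The contributions are as follows.

1. For retarded systems whose delay is a non-resonant sum of sinusoids, the rank condition is equivalent to $\pi$-flatness, to null controllability and, with two or more inputs, to $\delta$-flatness (Theorem 1).
2. The same condition gives null controllability for generic smooth periodic delays (Theorem 2).
3. For coupled differential-difference systems with the delays of item 1, flatness is decided by the structured controllability condition of noncommutative Roesser systems [11] (Theorem 3).

The proof continues the adjoint equations into the complex plane, along a logarithmic inverse branch of $t-\tau(t)$. The complex critical points of $t-\tau(t)$ then force the delayed and undelayed parts of each relation to vanish separately.

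Several ideas are borrowed. The expectation that generic underdetermined operators have differential right inverses comes from Gromov [12, §2.3.8]. Schäfke and Singer [13] used singularities to prove rigidity for simultaneous differential and difference equations. Lemma 3 is a variant of Carlson's uniqueness theorem, and the non-resonance condition resembles the sampling condition of [14]. The passage from a right inverse to a flat output adapts Stafford's argument [15], whose use for flatness is due to Quadrat and Robertz [16].

Section 2 sets up the problem, Section 3 contains the theorems and their proofs, and Section 4 gives examples. The adaptation of Stafford's argument is in the Appendix.

## 2. Problem Statement

A *delay* is a smooth function $\tau:\mathbb R\to\mathbb R$ with $\inf\tau>0$, $\bar\tau:=\sup\tau<\infty$ and $\sup\dot\tau<1$. Put
$$r(t)=t-\tau(t),\qquad g=r^{-1},\qquad \delta f=f\circ r,\qquad \partial=\frac d{dt}.$$
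The symbols $r^k$ and $g^k$ denote iterates. We consider the system
$$\dot x=\sum_{j=0}^JA_j\delta^jx+\sum_{j=0}^JB_j\delta^ju,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $J\ge1$ and constant real matrices. It reads $Rw=0$, where $w=(x,u)$ and
$$R=\Big(\partial I-\sum_jA_j\delta^j,\ -\sum_jB_j\delta^j\Big).$$
Let $V$ be the smallest subspace of $\mathbb R^n$ which contains the columns of all the $B_j$ and is invariant under all the $A_j$. It is spanned by the columns of the matrices $A_{j_1}\cdots A_{j_k}B_j$ with $0\le k<n$.

### 2.1. Algebraic Framework

We use the coefficient ring $C^\infty$ of smooth functions on $\mathbb R$. When $\tau$ is analytic, we also use the ring $\mathcal O$ of real analytic functions and the field $\mathfrak K$ of real meromorphic functions. If moreover $\tau$ is $T$-periodic, we use the subring $\mathcal O_T$ of $T$-periodic elements of $\mathcal O$.

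For such a ring $\mathcal A$, let $D(\mathcal A)=\mathcal A[\delta,\delta^{-1},\partial]$ be the ring of finite sums $\sum a_{jk}\delta^j\partial^k$, with
$$\partial a=a\partial+\dot a,\qquad \delta a=(a\circ r)\delta,\qquad \partial\delta=\dot r\,\delta\partial .$$
Inverting all nonzero polynomials in $\delta$ over $\mathfrak K$ gives the principal ideal domain $\mathfrak K(\delta)[\partial]$.

The formal adjoint is the anti-automorphism given by $a^*=a$, $\partial^*=-\partial$ and $\delta^*=\theta:=\dot g\,\delta^{-1}$. If $q_k$ denotes the derivative of $g^k$, then
$$\theta^k=q_k\delta^{-k},\qquad \theta^k\partial=\partial\,\delta^{-k}\qquad(k\in\mathbb Z).\tag{2}$$
The *adjoint module* of an operator matrix $R$ is the left module with generators $\lambda_i$ and relations $\sum_iR_{ij}^*\lambda_i=0$ for all $j$. By this definition, for a scalar operator $a$,
$$RS=aI\ \text{ for some matrix }S\quad\Longleftrightarrow\quad a^*\lambda_i=0\ \text{ for all }i.\tag{3}$$

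### 2.2. Flatness and Null Controllability

**Definition 1.** Let $\tau$ be analytic. A system $Rw=0$ is *$\pi$-flat* if $R$ has a right inverse over $\mathfrak K(\delta)[\partial]$. It is *$\delta$-flat* if $RU=(I,0)$ for some matrix $U$ which is invertible over $D(\mathfrak K)$.

The first condition is the hyper-regularity criterion of [6, Theorem 1]. In the second, let $Q$ consist of the last $m$ columns of $U$, and $P$ of the last $m$ rows of $U^{-1}$. Then $y=Pw$ is a flat output and $w=Qy$. Both formulas involve finitely many derivatives, delays and predictions.

**Definition 2.** A *history* at $t_0$ is a pair $(x,u)$ on $[r^J(t_0),t_0]$, with $x$ continuous and $u$ square integrable. System (1) is *null controllable from $t_0$* if every history has a locally square integrable control for which $x$ and $u$ vanish identically after some time $t_1$. It is *uniformly null controllable* if this holds for every $t_0$, with $t_1-t_0$ independent of $t_0$ and of the history.

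### 2.3. Sums of Sinusoids

**Definition 3.** A delay is a *sum of sinusoids* if
$$\tau(t)=\tau_0+\sum_{l=1}^d\varepsilon_l\sin(\omega_lt+\varphi_l),\qquad d\ge1,\quad\varepsilon_l\ne0,\quad0<\omega_1<\dots<\omega_d=:\omega .$$
Let $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_d\}$. Let $\Gamma$ be the set of finite sums of numbers $\omega-\nu$ with $\nu\in\Omega$, and put $\Lambda=2\omega+\Gamma$. The delay is *non-resonant* for a real square matrix if no difference of two eigenvalues of this matrix lies in $i\Lambda$.

The frequencies need not be commensurate. The set $\Lambda$ is a discrete subset of $[2\omega,\infty)$, equal to $\{2\omega,3\omega,\dots\}$ for a single sinusoid. Non-resonance therefore holds whenever all eigenvalues have imaginary part smaller than $\omega$ in modulus, and in particular whenever they are real.

## 3. Main Results

**Theorem 1.** *Let $\tau$ be a sum of sinusoids which is non-resonant for $A_0$. The following are equivalent.*

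- *(i) $V=\mathbb R^n$.*
- *(ii) System (1) is $\pi$-flat.*
- *(iii) $RS=I$ for some matrix $S$ over $D(\mathcal O)$.*
- *(iv) System (1) is uniformly null controllable.*
- *(v) System (1) is null controllable from some initial time.*

*If $m\ge2$, they are also equivalent to:*

- *(vi) System (1) is $\delta$-flat.*

*If $\tau$ is $T$-periodic and these conditions hold, then $S$ can be chosen over $D(\mathcal O_T)$. So can $U$ and $U^{-1}$ when $m\ge2$, and the flat output then has no singularity.*

**Theorem 2.** *Assume that $V=\mathbb R^n$, with no condition on $A_0$, and let $T>0$. The $T$-periodic delays for which $R$ has a right inverse over $D(C^\infty)$ and (1) is uniformly null controllable contain an open dense set, for the $C^\infty$ topology.*

Both results are deduced from a theorem on the coupled system
$$\begin{pmatrix}\dot x\\ z\end{pmatrix}=F\begin{pmatrix}x\\ \delta z\end{pmatrix}+Gu,\qquad F=\begin{pmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{pmatrix},\quad x\in\mathbb R^{n_1},\ z\in\mathbb R^{n_2},\tag{4}$$
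with $F$ and $G$ constant and real. This form also covers neutral equations. Let $\mathcal R$ be its operator matrix. Let $V_1\subset\mathbb R^{n_1}$ and $V_2\subset\mathbb R^{n_2}$ be the smallest subspaces such that $V_1\oplus V_2$ contains the columns of $G$ and is $F$-invariant. Write $\bar F_{22}$ for the map induced by $F_{22}$ on $\mathbb R^{n_2}/V_2$.

**Theorem 3.** *Let $\tau$ be a sum of sinusoids which is non-resonant for $F_{11}$.*

- *(a) System (4) is $\pi$-flat if and only if $V_1=\mathbb R^{n_1}$. In that case $\mathcal RS=\det(I-\bar F_{22}\delta)\,I$ for some $S$ over $D(\mathfrak K)$.*
- *(b) $\mathcal R$ has a right inverse over $D(\mathfrak K)$ if and only if $V_1=\mathbb R^{n_1}$ and $\bar F_{22}$ is nilpotent. For $m\ge2$, this is equivalent to $\delta$-flatness.*

In Sections 3.1–3.3, $\tau$ is a sum of sinusoids, so that $r$ is an entire function.

### 3.1. The Logarithmic Branch

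For $\rho>0$, let $\Sigma_\rho=\{\rho+t: t\neq0,\ |\arg t|<3\pi/4\}$. Let $\mathcal H$ be the integral domain of functions holomorphic on some $\Sigma_\rho$, two functions being identified if they agree for large $\rho$.

We say that $f\in\mathcal H$ has *polynomial growth*, *exponential type* or *finite order* if, for some $c$ and on some $\Sigma_\rho$, $|f(t)|$ is bounded by $|t|^c$, $e^{c|t|}$ or $\exp(|t|^c)$ respectively. By Cauchy's estimates, each class is a differential ring.

The sectors are star-shaped, so a linear differential system $\dot y=yC+f$ over $\mathcal H$ has a full set of solutions in $\mathcal H$. Gronwall's inequality along segments gives two further facts:

- if $C$ has polynomial growth and $f$ has finite order, the solutions have finite order;
- if $C$ is constant and $f$ has exponential type, the solutions have exponential type.

**Lemma 1.** *There is $\gamma\in\mathcal H$ with $r\circ\gamma=\mathrm{id}$ and $\gamma(t)=\frac i\omega\log|t|+O(1)$. The map $f\mapsto f\circ\gamma$ is an injective endomorphism of $\mathcal H$. It sends finite order to exponential type, and exponential type to polynomial growth.*

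*Proof.* High up in any vertical strip, the term of frequency $-\omega$ dominates $r$. There we can write $r(s)=ce^{-i\omega(s+\epsilon(s))}$, with $c\ne0$, $\epsilon$ holomorphic, and $\epsilon(s)\to0$ as $\operatorname{Im}s\to+\infty$.

For $t\in\Sigma_\rho$ with $\rho$ large, the point $s_0=\frac i\omega(\operatorname{Log}t-\log c)$ has bounded real part and large imaginary part. By Rouché's theorem, $s+\epsilon(s)=s_0$ has exactly one solution with $|s-s_0|<1$. This solution $\gamma(t)$ is holomorphic in $t$ and satisfies $r(\gamma(t))=t$.

Every $\Sigma_\rho$ contains the upper end of every vertical strip. Hence $\gamma(\Sigma_{\rho'})\subset\Sigma_\rho$ for large $\rho'$, and composition is well defined. It is injective because $\gamma$ is an open map. The growth statements follow from $|\gamma(t)|=O(\log|t|)$. ∎

Let $K_0$ be the $\mathbb C$-algebra generated by the functions $e^{i\nu r^k}$ on the real line, for $\nu\in\Omega$ and $k\in\mathbb Z$. Its fraction field $K$ is stable under $\partial$ and $\delta^{\pm1}$, so $D(K)$ is defined.

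Let $K^+\subset K$ be the subfield generated over $\mathbb C$ by the $e^{i\nu g^k}$ with $k\ge1$. It is stable under $\partial$ and contains $q_k=\prod_{j=1}^k1/(\dot r\circ g^j)$ for $k\ge0$. For every $a\in K$, we have $a\circ g^b\in K^+$ when $b$ is large.

For $a\in K$ and large $k$, the function $a\circ r^k$ is a quotient of entire functions. The element
$$\iota(a)=(a\circ r^k)\circ\gamma^k\in\operatorname{Frac}\mathcal H$$
does not depend on $k$. The map $\iota$ is an embedding of differential fields. It sends an entire function to its own germ, and $\iota(a\circ g)=\iota(a)\circ\gamma$. We identify $K$ with its image, and let $\theta$ act on $\mathcal H$ by $\theta f=\dot\gamma\,(f\circ\gamma)$.

**Lemma 2.** *Every element of $K^+$ belongs to $\mathcal H$ and has polynomial growth. The functions $\dot r\circ g^k$, $k\ge1$, are algebraically independent over $\mathbb C$, and so are the functions $e^{i\omega r^k}$, $k\in\mathbb Z$.*

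*Proof.* Let $\log_k$ be the $k$-fold logarithm, with $\log_0=\mathrm{id}$. Lemma 1 gives $\operatorname{Im}\gamma^k(t)=\omega^{-1}\log_k|t|+O(1)$. For finitely many real numbers $\nu_k$, it follows that
$$\Big|\exp\Big(i\sum_{k\ge1}\nu_k\gamma^k(t)\Big)\Big|\asymp\prod_{k\ge1}(\log_{k-1}|t|)^{-\nu_k/\omega}.$$
Distinct exponentials of this form thus have distinct orders of magnitude. A nontrivial linear combination of them is comparable to its dominant term, so it and its reciprocal are holomorphic with polynomial growth. This proves the first assertion.

Both $\dot r\circ\gamma^k$ and $e^{-i\omega\gamma^k}$ have modulus comparable to $\log_{k-1}|t|$, so the same dominance argument gives algebraic independence. For the family $e^{i\omega r^k}$, first compose a supposed relation with a high iterate of $g$. ∎

In particular $\dot\gamma$ has polynomial growth, so the growth statements of Lemma 1 also hold for $\theta$.

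### 3.2. A Uniqueness Lemma

**Lemma 3.** *Let $p$ be a nonzero real polynomial such that no difference of two of its roots lies in $i\Lambda$. Let $h=\dot r\mu$ with $\mu\in\mathcal H$. If $p(\partial)h$ has polynomial growth, then $h=0$.*

*Proof.* **Step 1: $\mu$ has exponential type.** The function $h$ has exponential type by the remarks preceding Lemma 1. Write $\dot r(t)=\sum_{\nu\in\Omega}a_\nu e^{i\nu t}$, where $a_0=1$ and $a_{\pm\omega}\ne0$.

Divide each translate $\dot r(t+\cdot)$, $t\in\mathbb C$, by $\max_\nu|a_\nu e^{i\nu t}|\ge1$. The results lie in a compact set of nonzero exponential sums. Hence there is $c>0$ such that every $t$ is the centre of a circle, of radius at most $1$, on which $|\dot r|\ge c$. The maximum principle now shows that $\mu=h/\dot r$ has exponential type.

**Step 2: choice of a ray.** No root of $p$ lies in $\pm i\Lambda$. Indeed $\Lambda+\Lambda\subset\Lambda$, so such a root would differ from its conjugate by an element of $\pm i\Lambda$.

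The points $\alpha\pm i\ell$, with $p(\alpha)=0$ and $\ell\in\Lambda$, are therefore nonzero, and there are countably many of them. Choose $|\varphi|<\pi/4$ such that the ray $\Delta=-e^{-i\varphi}[0,\infty)$ avoids them all. Put $X=\Delta\cup p^{-1}(0)$. Since $\Delta$ is not vertical,
$$(X-X)\cap i\Lambda=\emptyset.\tag{5}$$

**Step 3: Laplace transforms.** Fix a large real $t_*$. If $|f(t_*+t)|\le Ce^{a|t|}$ for $|\arg t|\le3\pi/4$, define
$$\hat f(s)=\int_0^{\infty e^{i\psi}}f(t_*+t)e^{-st}\,dt,\qquad|\psi-\varphi|\le\pi/2 .$$
By Cauchy's theorem, these integrals glue to a holomorphic function on $\{\operatorname{dist}(s,\Delta)>a\}$, bounded by $C/(\operatorname{dist}(s,\Delta)-a)$. If $f$ has polynomial growth, every $a>0$ is allowed.

Integration by parts gives $p\hat h=\widehat{p(\partial)h}+p_1$, where $p_1$ is a polynomial of degree less than $\deg p$. Thus $\hat h$ extends holomorphically to $\mathbb C\setminus X$, and is bounded outside each $\epsilon$-neighbourhood of $X$.

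Fix an exponent $a>0$ valid for $\mu$, and put $b_\nu=a_\nu e^{i\nu t_*}$. For large $\operatorname{Re}(se^{i\varphi})$,
$$\hat h(s)=\sum_{\nu\in\Omega}b_\nu\,\hat\mu(s-i\nu).\tag{6}$$

**Step 4: continuation from both sides.** Consider the strip $Y=\{|\operatorname{Im}(se^{i\varphi})|<a+1\}$. Solving (6) for the term $\nu=\omega$ gives
$$\hat\mu(s)=b_\omega^{-1}\hat h(s+i\omega)-\sum_{\nu\ne\omega}b_\omega^{-1}b_\nu\,\hat\mu\big(s+i(\omega-\nu)\big).$$
Substitute this formula into itself finitely many times. At the right end of $Y$, this expresses $\hat\mu(s)$ as a linear combination of terms $\hat h(s+i\omega+i\beta)$ with $\beta\in\Gamma$, and of terms $\hat\mu(s+i\beta)$ with $\beta$ as large as we wish. The latter are holomorphic and bounded on $Y$.

Hence $\hat\mu$ continues from the right end of $Y$ to $Y\setminus X^+$, where $X^+$ is a finite union of sets $X-i\omega-i\beta$, $\beta\in\Gamma$. Solving instead for the term $\nu=-\omega$ gives a continuation to $Y\setminus X^-$, where $X^-$ is a finite union of sets $X+i\omega+i\beta$, $\beta\in\Gamma$. Each continuation is bounded outside every $\epsilon$-neighbourhood of its exceptional set.

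By (5), $X^+$ and $X^-$ are disjoint. They consist of finitely many points and rays of the same direction. They are therefore at positive distance from each other, and $Y\setminus(X^+\cup X^-)$ is connected. The two continuations thus glue to a bounded holomorphic function on $Y$. It agrees with $\hat\mu$ on the connected set $Y\cap\{\operatorname{dist}(s,\Delta)>a\}$.

So $\hat\mu$ extends to a bounded entire function, which tends to $0$ far from $\Delta$. By Liouville's theorem $\hat\mu=0$, and hence $\mu=0$. ∎

### 3.3. The Adjoint Module

Write the generators of the adjoint module $N$ of $\mathcal R$ over $D(K)$ as a row $(\lambda,\theta\eta)$, with $\lambda$ of length $n_1$ and $\eta$ of length $n_2$. The relations are
$$(-\partial\lambda,\ \eta)=(\lambda,\ \theta\eta)F,\qquad(\lambda,\ \theta\eta)G=0.\tag{7}$$

**Proposition 1.** *If $\tau$ is non-resonant for $F_{11}$, then $\lambda v_1=0$ and $\eta v_2=0$ in $N$, for all $v_1\in V_1$ and $v_2\in V_2$.*

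*Proof.* Let $\mathcal U$ be a Picard–Vessiot closure of $\operatorname{Frac}\mathcal H$ [17]. It is a differential field extension, with constants $\mathbb C$, in which every linear differential equation over $\mathcal U$ has a full set of solutions.

As a module over the principal ideal domain $K[\partial]$, $\mathcal U$ is divisible, hence injective. Every nonzero cyclic $K[\partial]$-module has a nonzero homomorphism to $\mathcal U$. Consequently, homomorphisms to $\mathcal U$ separate the points of every $K[\partial]$-module.

**Step 1: shifting the relations into $K^+$.** Since $K[\partial]$ is Noetherian, the $K[\partial]$-linear relations which hold in $N$ between the entries of $\eta$ are generated by finitely many rows. Conjugation by $\theta^b$ turns them into generators of the relations between the entries of $\theta^b\eta$. By (2), this conjugation sends $a\in K$ to $a\circ g^b$ and $\partial$ to $\partial q_b^{-1}$.

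Fix $b\ge1$ so large that the conjugated rows have entries in $K^+[\partial]$. Let $N_b$ be the $K[\partial]$-submodule of $N$ generated by the entries of $\theta^b\eta$. The Smith–Jacobson decomposition [18] of the relation matrix, performed over $K^+[\partial]$, gives
$$N_b=\bigoplus_lK[\partial]y_l,\qquad K[\partial]y_l\simeq K[\partial]/K[\partial]d_l,\qquad d_l\in K^+[\partial].$$
Moreover, the entries of $\theta^b\eta$ are $K^+[\partial]$-combinations of the $y_l$.

**Step 2: solutions of finite order suffice.** Call a $K[\partial]$-linear map $\phi:N\to\mathcal U$ *moderate* if the entries of $\phi(\theta^b\eta)$ belong to $\mathcal H$ and have finite order. We claim that every nonzero $\xi\in N$ has a nonzero image under some moderate map.

If $\xi\notin N_b$, take a map which vanishes on $N_b$ and not on $\xi$.

Otherwise write $\xi=\sum L_ly_l$, with $\operatorname{ord}L_l<\operatorname{ord}d_l$ whenever $d_l\ne0$, and pick $l$ with $L_l\ne0$. There is $f\in\mathcal H$ of finite order with $d_lf=0$ and $L_lf\ne0$:

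- If $d_l=0$, a suitable polynomial will do.
- If $d_l\ne0$, its solutions in $\mathcal H$ form a space of dimension $\operatorname{ord}d_l$, and all have finite order, by Lemma 2. The operator $L_l$ has lower order, so it cannot kill them all.

Send $y_l$ to $f$ and the other generators to $0$, and extend this map to $N$ by injectivity. This proves the claim.

**Step 3: propagation towards the past.** Fix a moderate $\phi$, and put $\mu_k=\phi(\delta^{-k}\lambda)$ and $\zeta_k=\phi(\theta^k\eta)$. Applying $\theta^k$ and then $\phi$ to (7), we obtain
$$(-\dot\mu_k,\ \zeta_k)=(q_k\mu_k,\ \zeta_{k+1})F,\qquad(q_k\mu_k,\ \zeta_{k+1})G=0.\tag{8}$$
Every $q_k$ belongs to $\mathcal H$: it has polynomial growth if $k\ge0$, and it is entire if $k<0$.

Suppose that $\zeta_{k+1}$ has entries in $\mathcal H$. Then $\mu_k$ solves a linear system which has a full set of solutions in $\mathcal H$. Since $\mathcal U$ has no new constants, $\mu_k$ has entries in $\mathcal H$, and so does $\zeta_k$. Descending induction from $b$ shows that this holds for all $k<b$. The same induction shows that $\zeta_k$ has finite order for $0\le k\le b$.

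**Step 4: improving the growth.** For $j\ge0$, define the rows $\lambda_j=\mu_{-j}\circ\gamma^j$ and $\eta_j=\theta^j\zeta_{-j}$ over $\mathcal H$. Apply $\theta^j$ to (8) with $k=-j$, and use $r^j\circ\gamma^j=\mathrm{id}$. For $j\ge1$, this gives
$$(-\dot\lambda_j,\ \eta_j)=(\lambda_j,\ \theta\eta_{j-1})F,\qquad(\lambda_j,\ \theta\eta_{j-1})G=0.\tag{9}$$
These equations have constant matrices, and $\eta_0$ has finite order. By Lemma 1 and induction, $\lambda_j$ and $\eta_j$ have exponential type for $j\ge1$. Therefore $\theta\eta_{j-1}$ has polynomial growth for $j\ge2$.

Let $p(s)=\det(sI+F_{11})$, which satisfies the hypothesis of Lemma 3. Apply the adjugate of $\partial I+F_{11}$ to the equation for $\lambda_j$. We find that $p(\partial)\lambda_j$, and hence $p(\partial)\eta_j$, has polynomial growth for $j\ge2$.

**Step 5: every relation splits.** Define the real subspaces
$$W=\{v:(\lambda_j,\theta\eta_{j-1})v=0\ \text{ for all }j\ge3\},$$
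$$W_1=\{v_1:\lambda_jv_1=0\ \text{ for all }j\ge3\},\qquad W_2=\{v_2:\eta_jv_2=0\ \text{ for all }j\ge3\}.$$
By (9), $W$ contains the columns of $G$ and the subspace $F(W_1\oplus W_2)$.

Let $(v_1,v_2)\in W$ and $j\ge3$. The row $\tilde\mu=\mu_{-j}\circ\gamma^{j-1}$ has entries in $\mathcal H$, and $\lambda_j=\theta(\dot r\tilde\mu)$. Since $\theta$ is injective,
$$\eta_{j-1}v_2=-\dot r\,\tilde\mu v_1 .$$
Lemma 3 gives $\eta_{j-1}v_2=0$, and then $\lambda_jv_1=0$. Thus $W\subset W_1\oplus W_2$.

It follows that $W_1\oplus W_2$ is $F$-invariant and contains the columns of $G$. By minimality, $V_1\subset W_1$ and $V_2\subset W_2$. Every moderate $\phi$ therefore kills $\delta^3\lambda v_1$ and $\theta^{-3}\eta v_2$, for $v_1\in V_1$ and $v_2\in V_2$. These elements vanish by Step 2. Since $\delta$ and $\theta$ are invertible, the proposition follows. ∎

*Proof of Theorem 3.* Assume that $V_1=\mathbb R^{n_1}$. By Proposition 1, $\lambda=0$ and $\eta$ factors through $\mathbb R^{n_2}/V_2$. The induced row satisfies $\bar\eta=\theta\bar\eta\bar F_{22}$, so $\det(I-\bar F_{22}\theta)$ kills all the generators of $N$. By (3),
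$$\mathcal RS=\det(I-\bar F_{22}\delta)\,I\quad\text{for some }S\text{ over }D(K).\tag{10}$$
Taking real parts gives the same identity over $D(\mathfrak K)$. The determinant is a nonzero polynomial, equal to $1$ when $\bar F_{22}$ is nilpotent. This proves sufficiency in (a) and (b).

Conversely, let $C$ be the matrix of the projection modulo $V_1\oplus V_2$. Then $C\mathcal R=\bar{\mathcal R}(C,0)$, where $\bar{\mathcal R}$ is the square matrix of the quotient system, which has no input. A right inverse of $\mathcal R$ therefore yields one of $\bar{\mathcal R}$.

Over $\mathfrak K(\delta)[\partial]$, the block $I-\bar F_{22}\delta$ is invertible. Its Schur complement has the form $\partial I-M(\delta)$ and size $n_1-\dim V_1$. By degrees in $\partial$, it is right invertible only if this size is zero. In that case $\bar{\mathcal R}=I-\bar F_{22}\delta$. Its inverse as a formal Laurent series is $\sum_k\bar F_{22}^k\delta^k$, which is a finite sum only if $\bar F_{22}$ is nilpotent.

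The statement on $\delta$-flatness follows from Proposition 2 of the Appendix. ∎

### 3.4. Removal of Singularities and Null Controllability

The next two lemmas concern system (1) with an arbitrary delay.

**Lemma 4.** *Let $\mathcal A$ be $C^\infty$, $\mathcal O$ or $\mathcal O_T$, as in Section 2.1. Suppose that $RS_0=aI$ over $D(\mathcal A)$, where the zeros of $a\in\mathcal A$ have bounded order. Then $R$ has a right inverse over $D(\mathcal A)$.*

*Proof.* Let $\kappa>0$ be an even bound for these orders. In the adjoint module of $R$ over $D(\mathcal A)$ we have $a\lambda=0$, and hence $(a\circ g^k)\theta^k\lambda=0$. Since $-\partial\lambda=\sum\theta^j\lambda A_j$, the entries of $\partial^j\lambda$ are $\mathcal A$-combinations of those of $\theta^k\lambda$, $0\le k\le jJ$.

The zeros of the functions $a\circ g^k$, $0\le k\le\kappa J$, form a closed discrete set. Choose $f\in\mathcal A$ vanishing exactly on this set, to order exactly $\kappa$. One can take a Weierstrass product or, in the periodic case, a finite product of factors $(1-\cos\frac{2\pi}T(t-t_l))^{\kappa/2}$.

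Then $f$ is a multiple of each of these functions, so $f\partial^j\lambda=0$ for $j\le\kappa$. Applying $\partial$ repeatedly gives $f^{(l)}\partial^j\lambda=0$ for $j+l\le\kappa$. The unit $f^2+(f^{(\kappa)})^2$ of $\mathcal A$ therefore kills $\lambda$. So $\lambda=0$, and (3) applies. ∎

**Lemma 5.** *If $RS=I$ over $D(C^\infty)$, then (1) is uniformly null controllable.*

*Proof.* Let $\kappa$ bound the order of $S$ and the moduli of its exponents of $\delta$. Let $w$ be the solution with a given history at $t_0$ and with $u=0$ after $t_0$. It gains one derivative after each time interval of length $J\bar\tau$.

Put $t'=t_0+(\kappa+4)J\bar\tau$. Take a smooth $\chi$ equal to $1$ before $t'$ and to $0$ after $t'+1$. Let $f$ be $R(\chi w)$ on $(t_0,\infty)$ and $0$ elsewhere. It is of class $C^{\kappa+1}$, with support in $[t',t'+1+J\bar\tau]$.

Hence $Sf$ is of class $C^1$ and has compact support in $(t_0,\infty)$. The function $\chi w-Sf$ solves (1), has the given history, and vanishes after $t'+1+(J+\kappa)\bar\tau$. ∎

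For the converse we must exclude that an uncontrolled system dies out by itself.

**Lemma 6.** *Let $\tau$ be a sum of sinusoids and $n\ge1$. For every $t_0$, the equation $\dot x=\sum A_j\delta^jx$ has a continuous history at $t_0$ whose solution does not vanish identically on any half-line.*

*Proof.* Suppose the contrary. For $s\in(r(t_0),t_0)$, put $s_l=g^l(s)$ and $\rho_l=\dot r(s_l)$. By Lemma 2, we can choose $s$ so that $\rho_1,\rho_2,\dots$ are algebraically independent over the countable field generated by the entries of the $A_j$. Indeed, this excludes only the zeros of countably many nonzero analytic functions.

Consider the matrix solution with history $\max(t-s,0)I$. It is continuous and piecewise smooth. Let $Y_l$ be the difference of its right and left Taylor series at $s_l$. Then $Y_0=(t-s)I$, $Y_l=0$ for $l<0$, and
$$\dot Y_l=\sum_{j=0}^JA_j\,(Y_{l-j}\circ r^j),\qquad Y_l(s_l)=0\qquad(l\ge1).$$
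Solving by iteration, $Y_l$ is a sum over the words $(j_1,\dots,j_k)$ with $j_1\ge1$ and $j_1+\dots+j_k=l$. Each word contributes $A_{j_k}\cdots A_{j_1}$ times a scalar series with leading term
$$\frac{(t-s_l)^{k+1}}{(k+1)!}\prod_{p=1}^l\rho_p^{e_p},\qquad e_p=1+\#\{1\le h\le k: j_1+\dots+j_h<p\}.$$
For fixed $k$ and $l$, the exponents $e_p$ determine the word.

By assumption, $Y_l=0$ for all large $l$. If one of the matrix products occurring in such a $Y_l$ were nonzero, the shortest words with nonzero product would give an algebraic relation between the $\rho_p$. So all these products vanish.

In the unital algebra generated by $A_0,\dots,A_J$, the ideal $\mathfrak a$ generated by $A_1,\dots,A_J$ is therefore nilpotent. Thus $\mathfrak a\mathbb R^n$ is a proper invariant subspace. Modulo this subspace the equation is $\dot x=A_0x$, whose nonzero solutions never vanish. This is a contradiction. ∎

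*Proof of Theorem 1.* Write (1) in the form (4) with $z=(w,\delta w,\dots,\delta^{J-1}w)$. Then $F_{11}=A_0$, the matrix $F_{22}$ is a nilpotent block shift, $V_1=V$ and $V_2=(V\times\mathbb R^m)^J$. The block $I-F_{22}\delta$ of $\mathcal R$ is invertible over $\mathbb R[\delta]$, with Schur complement $R$. Hence $R$ and $\mathcal R$ are right invertible over the same rings, and Theorem 3 gives (i) ⇔ (ii).

Assume (i). By (10), $R$ has a right inverse over $D(K)$. Clear the denominators of its adjoint by some nonzero $a_1\in K_0$, multiply by $\bar a_1$, and take real parts. This gives $RS_0=aI$ over $D(\mathcal O)$, with $a=|a_1|^2\in K_0$. All coefficients lie in $\mathcal O_T$ if $\tau$ is $T$-periodic.

We check that the zeros of $a$ have bounded order. For large $k$, we have $a\circ r^k(t)=\Phi(\omega_1t,\dots,\omega_dt)$ with $\Phi$ analytic on a torus. The closure of this orbit of the linear flow is a subtorus in which every orbit is dense. If all the derivatives of $\Phi$ along the flow, including $\Phi$ itself, vanished at one point of the subtorus, then $\Phi$ would vanish on the orbit of that point, and $a$ would be zero. By compactness, finitely many of these derivatives have no common zero on the subtorus. This gives the required bound.

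Lemma 4 now yields (iii), together with its periodic version. Lemma 5 gives (iii) ⇒ (iv), and (iv) ⇒ (v) is immediate. If $V\ne\mathbb R^n$, the class of $x$ in $\mathbb R^n/V$ satisfies an equation without input, and Lemma 6 contradicts (v). Thus (v) ⇒ (i).

Finally, (vi) implies (ii). For $m\ge2$, Proposition 2 gives (iii) ⇒ (vi) and the assertion on $U$. ∎

### 3.5. Generic Periodic Delays

*Proof of Theorem 2.* Take indeterminates $X_{j,k}$, with $j\ge1$ and $k\in\mathbb Z$. For a real polynomial $\Pi$ in them, let $\Pi[\tau]$ be the function obtained by substituting $r^{(j)}\circ r^k$ for $X_{j,k}$.

**Step 1: density.** If $\Pi\ne0$, the non-resonant $T$-periodic sums of sinusoids with $\Pi[\tau]\not\equiv0$ are dense among $T$-periodic delays.

To see this, first approximate a given delay by a $T$-periodic sum of sinusoids. By Lemma 2, $r^k-r^l$ is then nonconstant for $k\ne l$. For any $L$, we can therefore choose $t_*$ such that the points $r^k(t_*)$, $|k|\le L$, are distinct modulo $T$. Take $L$ larger than all indices $|k|$ occurring in $\Pi$.

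A small periodic perturbation vanishing at these points preserves this piece of orbit, and changes the derivatives of $r$ there independently. We can thus arrange that $\Pi[\tau](t_*)\ne0$. This inequality survives a further approximation by a trigonometric polynomial. Adding a small harmonic of high frequency makes the delay non-resonant.

**Step 2: a universal identity.** On the field $\mathbb K=\mathbb R(X_{j,k})$, define
$$\delta X_{j,k}=X_{j,k+1},\qquad\partial X_{j,k}=p_kX_{j+1,k},\qquad\text{where }p_0=1,\quad p_{k+1}=X_{1,k}p_k .$$
The commutation rules hold with $\dot r=X_{1,0}$, so $D(\mathbb K)$ is defined.

Buchberger's algorithm for skew polynomial rings [19] decides whether the adjoint module of $R$ over $D(\mathbb K)$ is zero. To apply it, treat $\delta^{-1}$ as a further variable $\sigma$ commuting with $\delta$, and add the relations $(\delta\sigma-1)\lambda=0$.

A run of the algorithm involves finitely many elements of $\mathbb K$. They are obtained by field operations and by applying $\partial$ and $\delta^{\pm1}$, and the run branches only on which of them are zero. Let $\Pi_0$ be the product of the numerators and denominators of the nonzero ones.

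For an analytic delay with $\Pi_0[\tau]\not\equiv0$, substitution turns this run into a run over $\mathfrak K$ with the same outcome. By Step 1, we may choose such a delay satisfying the hypothesis of Theorem 1, and the adjoint module over $D(\mathfrak K)$ is then zero. So the adjoint module over $D(\mathbb K)$ is zero. Clearing denominators, we obtain a nonzero polynomial $\Pi$ such that, for every delay,
$$RS_0=\Pi[\tau]\,I\quad\text{for some }S_0\text{ over }D(C^\infty).$$

**Step 3: conclusion.** Consider the $T$-periodic delays for which $\Pi[\tau]$ and finitely many of its derivatives have no common zero. They form an open set. It contains all analytic $T$-periodic delays with $\Pi[\tau]\not\equiv0$, so it is dense by Step 1. Lemmas 4 and 5 apply to each of its elements. ∎

## 4. Examples

### 4.1. The Introductory Example of [5]

With its gain set to $1$, this system is $\dot x_1=(\delta-\delta^2)x_2$, $\dot x_2=\delta u$. For a constant delay, it is $\pi$-flat with $\pi=(1-\delta)\delta^2$. It is not null controllable, because
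$$x_1(t)-\int_{t-2\tau}^{t-\tau}x_2(s)\,ds$$
is conserved. Here $A_0=0$ and $V=\mathbb R^2$. By Theorem 1, the system is null controllable for every sum of sinusoids, however small the amplitudes.

The mechanism is visible on the subsystem $\dot x=(1-\delta)u$, for which
$$\partial\Big(1-\frac1{\dot r}\delta\Big)-(1-\delta)\partial=\frac{\ddot r}{\dot r^2}\,\delta .$$
This gives a right inverse with poles at the zeros of $\ddot\tau$, and Lemma 4 provides one without poles.

This subsystem also shows that $m\ge2$ is needed in (vi). If it were $\delta$-flat, there would be a left invertible column $(Q_1,Q_2)^T$ with $\partial Q_1=(1-\delta)Q_2$. Then $Q_1$ is a unit of $\mathfrak K(\delta)[\partial]$, so it has order zero. Likewise $Q_2$ is a unit of $\operatorname{Frac}(\mathfrak K[\partial])[\delta^{\pm1}]$, so it involves a single power of $\delta$.

After right multiplication by a power of $\delta$, we must have $Q_1=a+b\delta$ and $Q_2=\partial a$, with $a,b\in\mathfrak K$, $a\ne0$ and $\partial b\delta=-\delta\partial a$. The last identity means $b\dot r=-a\circ r$ and $\dot b=-\dot a\circ r$. These imply $b\ne0$ and $b\ddot r=0$, a contradiction.

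### 4.2. A System Which Is Not $\pi$-Flat for Any Constant Delay

Let $\dot x_1=u$, $\dot x_2=\delta u$. For a constant delay, $\partial(\delta x_1-x_2)=0$, and the system is not $\pi$-flat. However $V=\mathbb R^2$. For a sum of sinusoids, $y=\delta x_1-\dot rx_2$ is a flat output, since
$$x_2=-\dot y/\ddot r,\qquad x_1=\delta^{-1}(y+\dot rx_2),\qquad u=\dot x_1 .$$

### 4.3. Resonance

Let $\tau=\tau_0+\varepsilon\sin\omega t$, and consider, with $\xi\in\mathbb C\simeq\mathbb R^2$,
$$\dot x_1=u,\qquad\dot x_2=\delta u,\qquad\dot\xi=i\omega\xi+\delta u .$$
Here $V=\mathbb R^4$, but the eigenvalues $\pm i\omega$ of $A_0$ differ by $2i\omega$. Since $\partial\delta x_1=(1-\varepsilon\omega\cos\omega t)\,\delta u$, the quantity
$$\delta x_1-x_2+\varepsilon\omega\operatorname{Re}(e^{-i\omega t}\xi)$$
is conserved. The system is not null controllable, so the non-resonance hypothesis cannot be removed.

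### 4.4. An Exceptional Analytic Periodic Delay

Define the delay by $g(t)=t+\tau_0+\varepsilon\sin\omega t$, with $0<\varepsilon<\min(\tau_0,1/\omega)$. It is analytic, periodic and nonconstant. Consider
$$v^{(3)}=u,\qquad\dot x=\delta(u+\omega^2\dot v),$$
with state $(v,\dot v,\ddot v,x)$. The matrix $A_0$ is nilpotent and $V=\mathbb R^4$.

Put $c=\dot g$ and $f=c(\ddot v+\omega^2v)-\dot c\dot v+\ddot cv$. Since $c^{(3)}+\omega^2\dot c=0$, we have $\dot f=c(u+\omega^2\dot v)$. Since $\dot r\,(c\circ r)=1$, the quantity $x-\delta f$ is conserved.

Thus Theorem 1 does not extend to all nonconstant analytic periodic delays, and the exceptional set in Theorem 2 can contain nonconstant delays.

## 5. Concluding Remarks

For retarded systems with constant matrices and a non-resonant sum of sinusoids as delay, $\pi$-flatness already guarantees motion planning in finite time, and it is decided by linear algebra on the system matrices. With two or more inputs, the liberation polynomial can be taken to be a power of $\delta$.

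We have not estimated the steering time or the size of the controls. For neutral systems, the right inverse obtained here may have poles, and null controllability is not claimed. Resonant delays, and systems with several independently varying delays, remain open.

## Appendix. From Right Inverses to Flat Outputs

**Proposition 2.** *Let $\tau$ be a sum of sinusoids. Let $\mathcal A=\mathfrak K$ or, if $\tau$ is $T$-periodic, $\mathcal A=\mathcal O_T$. If $m\ge2$, every right invertible $p\times(p+m)$ matrix $R$ over $D=D(\mathcal A)$ satisfies $RU=(I,0)$ for some $U$ invertible over $D$.*

The proof follows the method of [15]. The next lemma isolates Stafford's induction.

**Lemma 7.** *Let $Z$ be a right torsion module of finite length over a domain $E$. Let $W\subset Z$ be an additive subgroup such that $We$ generates $Z$ for every nonzero $e\in E$. Then some element of $W$ generates $Z$.*

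*Proof.* We use induction on the length, and assume $Z\ne0$. Choose $0\ne v\in W$, a simple submodule $Z_0\subset vE$, and $e\ne0$ with $ve=0$. The induction hypothesis, applied to the image of $We$ in $Z/Z_0$, gives $w\in W$ with $weE+Z_0=Z$.

If $Z_0\subset wE$, then $w$ generates $Z$. Otherwise $wE\cap Z_0=0$, so $wE=weE=(v+w)eE$. Then $(v+w)E$ contains $w$, hence $v$, hence $Z_0$, and it equals $Z$. ∎

*Proof of Proposition 2.* **Step 1: the ring $E=\mathcal A[\partial]$.** This is a Noetherian domain. It is simple, because taking commutators shows that a nonzero ideal contains a nonzero function and all its derivatives, hence a unit.

For $0\ne q\in E$, the module $E/qE$ has finite length. This is clear for $\mathcal A=\mathfrak K$. For $\mathcal A=\mathcal O_T$, the graded module is $\mathcal A[\xi]/(c\xi^k)$, where $c\xi^k$ is the principal symbol of $q$, and it has dimension at most one. The total multiplicity along the one-dimensional components is additive on subquotients. A subquotient of multiplicity zero is finite-dimensional over $\mathbb R$, hence zero since $E$ is simple. The multiplicity therefore bounds the length.

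The ring $D=E[\delta^{\pm1}]$ is a Noetherian domain, and so an Ore domain. Inverting $E\setminus\{0\}$ gives the principal ideal domain $\tilde D=\operatorname{Frac}(E)[\delta^{\pm1}]$.

**Step 2: separating the powers of $\delta$.** For $0\ne d=\sum d_j\delta^j$ with $d_j\in E$, we claim that
$$EdE=\bigoplus_{d_j\ne0}E\delta^j.\tag{11}$$
Let $f=\cos\omega t$. By Lemma 2, the functions $f\circ r^j$ are distinct. The map $X\mapsto Xf-(f\circ r^j)X$ lowers the order of the coefficient of $\delta^j$, and preserves the orders of the other coefficients. Repeating such maps removes all terms except any chosen one. The simplicity of $E$ then gives (11). In particular, $D$ is simple.

Now let $0\ne q\in E$. Apply Lemma 7 to the right $E$-module $Z=\bigoplus_{d_j\ne0}(E/qE)\delta^j\subset D/qD$, with $W$ the image of $Ed$. Its hypothesis holds by (11), applied to $de$. Since $Z$ contains the class of a unit $\delta^j$, we obtain
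$$qD+edD=D\quad\text{for some }e\in E.\tag{12}$$

**Step 3: shortening a row.** We show that for all $a,b,c\in D$ there are $x,y\in D$ with
$$c\in(a+cx)D+(b+cy)D .$$
We may assume $c\ne0$. Replacing $a$ by $c$ if $a=0$, we may also assume $a\ne0$.

Choose $0\ne s\in D$ with $bs\in aD$. Apply Lemma 7 over $\tilde D$ to $(a\tilde D+c\tilde D)/a\tilde D$, with $W$ the image of $cDs$. The hypothesis holds because $D$ is simple. We obtain $y_0\in D$ with $c\in a\tilde D+cy_0s\tilde D$.

Put $b'=b+cy_0$. Since $cy_0s=b's-bs$, we have $c\in a\tilde D+b'\tilde D$. Clearing denominators gives a column $h\in D^2$ and $0\ne q\in E$ with $(a,b')h=cq$.

By the Ore property, there are a nonzero row $\ell$ and a nonzero column $k$ over $D$ with $\ell h=0$ and $(a,b')k=0$. The columns $h$ and $k$ are independent over the fraction field of $D$, so $d=\ell k\ne0$. Take $e$ as in (12). The row $(a,b')+ce\ell$ sends $h$ to $cq$ and $k$ to $ced$. Its entries therefore generate a right ideal containing $c$, as required.

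**Step 4: column reduction.** Consider a right invertible row of length at least three. By Step 3, after two elementary column operations the entries other than the third generate $D$. Further column operations make the third entry equal to $1$, and then reduce the row to $(1,0,\dots,0)$.

Apply this to the first row of $R$. The remaining lower right block is again right invertible, and we continue with it. Each row treated has length at least $m+1\ge3$. We reach $(L,0)$ with $L$ unitriangular, and multiply on the right by $\operatorname{diag}(L^{-1},I)$. ∎
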